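# A Critical Temperature for Smoothed Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy smoothing of the Bellman equation is expected to trade bias for an easier approximation problem. We ask whether a little smoothing buys a little ease, and answer this for unstable linear systems with finitely many actions. For almost every choice of control vectors, the trade-off has a sharp threshold $\lambda_c>0$, at which the entropy of the Boltzmann distribution of the rewards equals the rate of volume expansion. Let $T$ be the effective horizon. For $\lambda>\lambda_c$, a policy of polynomial size is within $O(\log T)$ of the smoothed optimum, and the smoothing bias is linear in $T$. For $\lambda\le\lambda_c$, the bias is $o(T)$, but every policy with polynomially Lipschitz logits loses $\Omega(T/\log T)$, just as it does without smoothing. Off-policy coverage changes from polynomial to stretched exponential at the same temperature.

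## 1 Introduction

In reinforcement learning (RL), the maximum in the Bellman equation is often replaced by a log-sum-exp at temperature $\lambda$. The SBEED algorithm of Dai et al. (2018) is built on this smoothed equation. Its error bound contains a smoothing bias, which grows with $\lambda$, and an approximation error, which the authors argue should shrink with $\lambda$. They leave the form of the second dependence open. Later work has clarified other parts of the picture:

- In a finite MDP with a fixed horizon, the loss caused by regularization is exponentially small in $1/\lambda$ (Müller and Cayci, 2024).
- The statistical analysis of SBEED was sharpened by Touati and Vincent (2020). They treat approximation error and coverage as given parameters, and find no clear benefit from smoothing.

Neither work determines how these two parameters respond to $\lambda$. It is natural to expect a gradual response, so that each increase in bias is repaid by an easier problem. We ask whether this is so.

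**Contributions.** We answer the question for a basic control task: keeping an unstable linear system bounded, using finitely many controls with different rewards. With $T=1/(1-\gamma)$, three quantities change at one explicit temperature $\lambda_c$.

| | $0\le\lambda\le\lambda_c$ | $\lambda>\lambda_c$ |
|---|---|---|
| Smoothing bias | $O(T^{4/5}\log T)$ | $\Theta(T)$ |
| Approximation error with $\mathrm{poly}(T)$-Lipschitz logits | $\Omega(T/\log T)$ | $O(\log T)$ |
| KL divergence of the optimal occupancy from uniform | $\Omega(T^{1/12})$ | $O(\log T)$ |

More specifically:

- Up to $\lambda_c$, the approximation error of $N$-Lipschitz logits is $T/\log N$, within a factor $O(\log^2T)$. It has this order at $\lambda=0$ too.
- Any fixed $\lambda<\lambda_c$ suffices to solve the unsmoothed problem with vanishing loss per step. The temperature need not be sent to zero.
- Above $\lambda_c$, the undiscounted smoothed equation is solved by the log-density of a self-affine measure. We turn this solution into a policy of polynomial size.

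## 2 Preliminaries

**The MDP.** The states lie in $\mathbb R^d$ and there are $A$ actions. Action $a$ earns reward $r_a>0$ and moves the state to
$$f_a(s)=Ms+u_a,\qquad \vartheta:=\|M^{-1}\|<\tfrac12,\qquad L:=|\det M| .$$
Let $\mathcal S$ be a closed ball centered at $0$, of radius at least $\max_a|u_a|$. The episode ends when the state leaves $\mathcal S$, and no reward or entropy is collected afterwards. Every $f_a$ maps the complement of $\mathcal S$ into itself, and the same holds for larger concentric balls.

**Assumption 1 (Stabilizability).** There is a compact set $\mathcal K\subset\mathcal S$ such that every $s\in\mathcal K$ has an action with $f_a(s)\in\operatorname{int}\mathcal K$. The initial state has a smooth density $\mu$ supported in $\mathcal K$.

**Assumption 2 (Costly control).** We have $A>L$, and fewer than $L$ actions attain $\max_a r_a$.

The second condition holds, for example, when the best action is unique.

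**Approximation error.** For a Markov policy $\pi$ and $\lambda\ge0$, define
$$J_\lambda(\pi)=\mathbb E\sum_{t:\,s_t\in\mathcal S}\gamma^t\big(r_{a_t}-\lambda\log\pi(a_t|s_t)\big).$$
Let $J^*_\lambda$ be its maximum, attained by $\pi^*_\lambda$. Both $J_\lambda(\pi)$ and $J_\lambda^*$ are nondecreasing in $\lambda$. Let $\mathcal P_N$ be the set of policies for which every $\log\pi(a|\cdot)$ is $N$-Lipschitz on $\mathbb R^d$, and set
$$\epsilon_{\rm app}(\lambda,N)=J^*_\lambda-\sup_{\pi\in\mathcal P_N}J_\lambda(\pi).$$

For $\lambda>0$, the gap $J^*_\lambda-J_\lambda(\pi)$ is the expected discounted sum of $\lambda\log\pi-\lambda\log\pi^*_\lambda$ along trajectories of $\pi$. Dai et al. measure this difference in the supremum norm. Our lower bounds, divided by $T$, apply to that norm as well. Our upper bounds concern the trajectory average.

A softmax network of depth $\ell$, with 1-Lipschitz activations and weight matrices of norm at most $W$, lies in $\mathcal P_{2W^\ell}$, whatever its width. Conversely, interpolating the logits of $\pi\in\mathcal P_N$ on a grid with $O((NT^2)^d)$ points changes the return by $O(1)$.

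**Coverage.** Let $T_\pi=\sum_t\gamma^t\Pr(s_t\in\mathcal S)\in[1,T]$. Let $\rho^\pi$ be the discounted state occupancy on $\mathcal S$, divided by $T_\pi$. For a probability density $\rho$, put
$$D(\rho)=\int\rho\log(|\mathcal S|\rho).$$
For densities on $\mathcal S$, this is the KL divergence from the uniform law.

**Notation.** For a word $w=(a_0,\dots,a_{n-1})$, write $f_w=f_{a_{n-1}}\circ\dots\circ f_{a_0}$. The push-forward of a density $g$ by $f$ is $f_\#g$. The constants $c,C>0$ may depend on $M,u,r,\mathcal S,\mathcal K,\mu$ and $\lambda$, but never on $T$ or $N$. Throughout, $T$ is sufficiently large.

## 3 A Backward View of the Smoothed Bellman Equation

In this section we describe the solution by running the dynamics backward. Proofs are in Appendix A.

### 3.1 A Self-Affine Solution

For $\lambda>0$, define
$$p_\lambda(a)=\frac{e^{r_a/\lambda}}{\sum_be^{r_b/\lambda}},\qquad F(\lambda)=\lambda\log\sum_ae^{r_a/\lambda}-\lambda\log L ,$$
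so that
$$r_a=F(\lambda)+\lambda\log\big(Lp_\lambda(a)\big).\tag{1}$$
The entropy $H(p_\lambda)$ is strictly increasing in $\lambda$. By Assumption 2, there is a unique $\lambda_c\in(0,\infty)$ with
$$H(p_{\lambda_c})=\log L .\tag{2}$$
Since $F'(\lambda)=H(p_\lambda)-\log L$, the function $F$ has its unique minimum at $\lambda_c$. Its value there is $F_c=\sum_ap_{\lambda_c}(a)r_a>0$.

For example, take $d=1$, $M=5/2$, $u$ near $(-1,0,1)$, $r=(1,2,1)$ and $\mathcal K=[-0.6,0.6]$. Then $\lambda_c\approx0.82$.

Each infinite action sequence $\omega=(a_0,a_1,\dots)$ keeps exactly one initial state bounded, namely
$$x(\omega)=-\sum_{t\ge0}M^{-t-1}u_{a_t}\in\mathcal S .$$
Draw the letters independently from $p_\lambda$, and suppose that $x(\omega)$ has a density $h$. Then $h=L\sum_ap_\lambda(a)\,h\circ f_a$, so
$$\pi_h(a|s)=\frac{Lp_\lambda(a)\,h(f_a(s))}{h(s)}$$
is a policy on $\{h>0\}$. By (1), whenever $\pi_h(a|s)>0$,
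$$r_a-\lambda\log\pi_h(a|s)=F(\lambda)+\lambda\log h(s)-\lambda\log h(f_a(s)).\tag{3}$$
This is the undiscounted form of SBEED's temporal consistency equation, with $V=\lambda\log h$.

We control such densities through the norms $\|h\|_\sigma^2=\int|\hat h(\xi)|^2(1+|\xi|)^{2\sigma}d\xi$, for $0\le\sigma\le1$. If $h$ is supported in $\mathcal S$, the Plancherel and Cauchy–Schwarz inequalities give
$$\|h(\cdot+z)-h\|_{L^1}\le C\|h\|_\sigma|z|^\sigma .\tag{4}$$

**Proposition 1 (Regularity).** *Let $Q$ be a measure of mass at most one on action sequences, not depending on $u$. Let $Q_t^{\max}$ be the largest mass of a prefix of length $t$, and let $h$ be the image of $Q$ under $x$. For standard Gaussian $u\in\mathbb R^{dA}$,*
$$\mathbb E_u\|h\|_\sigma^2\le C\sum_{t\ge0}Q_t^{\max}L^t\|M\|^{2\sigma t},$$
*where $C$ depends only on $M$.*

**Remark.** This is the transversality argument of Kaufman (1968) and Peres and Schlag (2000). We include its short proof because we need it uniformly over several families of measures.

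### 3.2 The Backward Error

Given any policy $\pi$, draw $s\sim\rho^\pi$ and $a\sim\pi(\cdot|s)$, and set $s'=f_a(s)$. Let $\rho'$ be the density of $s'$, and let $q(a|s')$ be the conditional law of the action that led to $s'$. Define the *backward error*
$$\mathcal E_\lambda(\pi)=\mathbb E\,\mathrm{KL}\big(q(\cdot|s')\,\|\,p_\lambda\big).$$

**Proposition 2 (Backward error bound).** *For every $\lambda>0$ and every policy $\pi$,*
$$J_\lambda(\pi)\le T_\pi\Big(F(\lambda)-\lambda\,\mathcal E_\lambda(\pi)-\frac{\lambda}{T}D(\rho^\pi)\Big)+C\log T .$$

A policy can therefore approach $F(\lambda)T$ only if its actions, read backward, resemble independent draws from $p_\lambda$. At $\lambda_c$, this will force its occupancy to be nearly singular.

## 4 From Action Laws to Smooth Policies

We now turn a law on action sequences into a member of $\mathcal P_N$. The construction has three steps.

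1. Run a fixed stabilizing policy.
2. At regular intervals, hand part of the remaining mass to the process $x(\omega)$, by rejection sampling.
3. Convolve the resulting state-action occupancy with a Laplace kernel, and take the conditional law of the action.

**Proposition 3 (Policy construction).** *There is a radius $r_0>0$ with the following property. Let $Q$ consist of independent, identically distributed blocks of length $n$. Suppose that $x(\omega)$ has a density $h$ such that, for some $\sigma\in(0,1]$ and $\kappa\in[1/T,1]$,*

1. *$\|h(\cdot+z)-h\|_{L^1}\le T|z|^\sigma$ for all $z$;*
2. *$\int_Bh/(1+h)\ge\kappa$ for every ball $B$ of radius $r_0$ centered in $\mathcal K$.*

*Then there is a policy $\pi\in\mathcal P_N$, with $\log N\le C(n+\sigma^{-1}\log T)$, such that:*

*(a) If every block has total reward at least $n\bar r\ge0$, then*
$$J_0(\pi)\ge\bar rT-C\big(n+(\kappa\sigma)^{-1}\log T\big).$$

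*(b) If $n=1$ and the letters have law $p_\lambda$, then*
$$J_\lambda(\pi)\ge F(\lambda)T-C\kappa^{-1}\Big(\sigma^{-1}\log T+\int h|\log h|\Big).$$

The proof is in Appendix B.

## 5 Theoretical Analysis

Fix $M$, $r$ and $\lambda$. The following theorems hold under Assumptions 1 and 2, for all control vectors $u\in\mathbb R^{dA}$ outside a set of Lebesgue measure zero. They are proved in Appendix C.

### 5.1 Smoothing Bias

**Theorem 4 (Bias).** *If $\lambda>\lambda_c$, then*
$$J_\lambda^*-J_0^*=(F(\lambda)-F_c)\,T+O(T^{4/5}\log T).$$
*If $\lambda\le\lambda_c$, then $J_\lambda^*-J_0^*\le CT^{4/5}\log T$, and every policy satisfies*
$$\Big(1-\frac{\lambda}{\lambda_c}\Big)\big(J_0^*-J_0(\pi)\big)\le J_\lambda^*-J_\lambda(\pi)+CT^{4/5}\log T .$$

The general bias bound of Dai et al. is $\lambda T\log A$. Here it has the wrong order in $T$ on the whole interval $(0,\lambda_c]$.

### 5.2 Approximation Error

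**Theorem 5 (Approximation).** *If $\lambda>\lambda_c$, then*
$$\epsilon_{\rm app}(\lambda,N)\le C\log T\qquad\text{for all }N\ge T^C .$$
*If $0\le\lambda\le\lambda_c$, then*
$$\frac{c\,T}{\log N}\le\epsilon_{\rm app}(\lambda,N)\le\frac{C\,T\log^2T}{\log N}\qquad\text{for all }3\le N\le e^{T^{1/6}} .$$

Suppose that we seek a loss of $\varepsilon$ per step at horizon $T=\varepsilon^{-7}$. Above $\lambda_c$, a number of parameters polynomial in $1/\varepsilon$ suffices. At or below $\lambda_c$, the required Lipschitz constant is $\exp(\widetilde\Theta(1/\varepsilon))$. In particular, a network with bounded layer norms needs depth $\Omega(1/\varepsilon)$.

### 5.3 Off-Policy Coverage

**Theorem 6 (Coverage).** *If $\lambda>\lambda_c$, then $D(\rho^{\pi_\lambda^*})\le C\log T$.*

*If $0\le\lambda\le\lambda_c$ and $T^{-1/6}\le\varepsilon\le c$, then every policy with $J_\lambda(\pi)\ge J^*_\lambda-\varepsilon T$ has $D(\rho^\pi)\ge c\,\varepsilon^{-1/2}$. In particular, $D(\rho^{\pi^*_\lambda})\ge c\,T^{1/12}$.*

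Above $\lambda_c$, Markov's inequality shows that uniform data cover 99% of the optimal occupancy with a density ratio polynomial in $T$. At or below $\lambda_c$, take any data distribution with bounded density. By Jensen's inequality, the concentrability coefficient in the bound of Touati and Vincent (2020) is at least $\exp(cT^{1/12})$.

## 6 Related Work

The question comes from the error decomposition of Dai et al. (2018). Grill et al. (2019) show that smoothing lowers the cost of planning with a simulator. That result concerns a fixed discount and does not address the complexity of a policy. We know of no earlier result that locates a positive critical temperature for approximation error or coverage.

The exponential transformation behind (3) is that of linearly solvable MDPs (Todorov, 2007). The quantity $\log L$ is the minimal data rate for stabilization (Nair and Evans, 2004). Fagnani and Zampieri (2004) study complexity against performance for quantized feedback, without entropy regularization. The entropy balance behind Proposition 2 is a form of the folding entropy identity of Ruelle (1996).

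The threshold (2) is known in fractal geometry. For typical parameters, it separates absolutely continuous self-affine measures from singular ones (Peres and Solomyak, 1998; Jordan, Pollicott and Simon, 2007). Kempton (2013) relates densities of Bernoulli convolutions to counts of bounded trajectories. We claim none of these facts. Our contribution is their connection to the smoothed Bellman equation, and the quantitative bounds over all policies, including those at and below the threshold.

The phenomenon resembles the freezing of directed polymers on trees (Derrida and Spohn, 1988). Ho and Maillard (2022) prove a corresponding threshold for sampling polymers, and the exponent $\varepsilon^{-1/2}$ in Theorem 6 matches the scaling of Brunet and Derrida (1997). Those polymer models place independent rewards on a tree, whereas our MDP is specified by finitely many numbers. The barrier truncations in Appendix C are borrowed from that literature.

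## 7 Conclusion

For almost every system in our class, the trade-off between smoothing bias and approximation error is governed by $H(p_{\lambda_c})=\log|\det M|$. Up to this temperature, smoothing has a vanishing cost per step and leaves the approximation rate unchanged, up to logarithmic factors. Above it, approximation and coverage become polynomial, and the bias is linear in the horizon.

Our proofs require rewards that depend only on the action and on survival, and they require $\|M^{-1}\|<1/2$. We have not treated state-dependent costs or nonlinear dynamics. The exponents $4/5$, $1/6$ and $1/12$ are not claimed to be sharp.

# Appendix

## A Properties of the Backward Dynamics

**Proof of Proposition 1.** Assume that the sum is finite. Then $Q_t^{\max}\to0$, so $Q$ has no atoms.

Suppose that $\omega$ and $\omega'$ first differ at index $t$, and write $x(\omega')-x(\omega)=\sum_aB_au_a$. Then
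$$B_{a_t}=M^{-t-1}(I+E),\qquad\|E\|\le\frac{\vartheta}{1-\vartheta}<1 .$$
Hence
$$\mathbb E_ue^{i\xi\cdot(x(\omega')-x(\omega))}=\exp\Big(-\tfrac12\sum_a|B_a^\top\xi|^2\Big)\le\exp\big(-c\,|(M^{-t})^\top\xi|^2\big).$$
Such pairs have $Q\otimes Q$-mass at most $Q_t^{\max}$. Therefore
$$\mathbb E_u|\hat h(\xi)|^2\le\sum_tQ_t^{\max}\exp\big(-c\,|(M^{-t})^\top\xi|^2\big).$$
Multiply by $(1+|\xi|)^{2\sigma}$ and integrate, substituting $\xi=(M^t)^\top\xi'$ in the $t$-th term. ∎

**Proof of Proposition 2.** Write $\rho=\rho^\pi$ and $\beta=1/T_\pi$. The occupancy satisfies
$$\rho=\beta\mu+\gamma\rho'\mathbf 1_{\mathcal S}.\tag{5}$$
A change of variables gives $\rho(s)\pi(a|s)=L\rho'(s')q(a|s')$. Together with (1), this yields
$$r_a-\lambda\log\pi(a|s)=F(\lambda)-\lambda\log\frac{q(a|s')}{p_\lambda(a)}+\lambda\log\rho(s)-\lambda\log\rho'(s').$$
The density at time $t$ is at most $A^t\|\mu\|_\infty$, so $D(\rho)<\infty$ by convexity. All the terms above are therefore integrable, and
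$$J_\lambda(\pi)=T_\pi\big(F(\lambda)-\lambda\mathcal E_\lambda(\pi)+\lambda D(\rho)-\lambda D(\rho')\big).\tag{6}$$

Split $\rho'=(1-\beta')\rho_{\rm in}+\beta'\rho_{\rm out}$ into its conditional laws inside and outside $\mathcal S$. By (5), $1-\beta=\gamma(1-\beta')$, so $\beta'\le\beta$. Convexity gives
$$D(\rho)\le\beta D(\mu)+(1-\beta)D(\rho_{\rm in}).$$
The two parts of $\rho'$ have disjoint supports, and $\rho_{\rm out}$ lives on a fixed bounded set. Thus
$$D(\rho')\ge(1-\beta')D(\rho_{\rm in})-C\beta\log(e/\beta).$$
Combining these inequalities, $\gamma D(\rho')\ge D(\rho)-C\beta\log(e/\beta)$. Since $D(\rho)\ge0$,
$$D(\rho)-D(\rho')\le-D(\rho)/T+C\beta\log(e/\beta).$$
Substitute this into (6). ∎

## B Details of the Policy Construction

A *flow* is a family $g=(g_a)$ of nonnegative integrable functions. Write $\bar g=\sum_ag_a$, and define
$$\partial g=\bar g-\gamma\sum_a(f_a)_\#g_a,\qquad\Phi_\lambda(g)=\sum_a\int g_a\Big(r_a-\lambda\log\frac{g_a}{\bar g}\Big).$$
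The integrand of $\Phi_\lambda$ is nonnegative, concave and homogeneous of degree one. Hence $\Phi_\lambda$ is superadditive, and does not decrease under convolution with a probability density.

**Lemma 7 (Rounding).** *Let $\zeta$ be the probability density proportional to $e^{-N|z|/2}$. Suppose that $g$ is supported in $\mathcal S$, that $\|\partial g-\mu\|_{L^1}\le\beta$, and that $\sum_a\|g_a*\zeta-g_a\|_{L^1}\le\beta$, where $\beta>0$. Then some $\pi\in\mathcal P_N$ has $J_\lambda(\pi)\ge\Phi_\lambda(g)-CT\beta$.*

*Proof.* By adding negligible mass, we may assume that no $g_a$ vanishes identically. Set $\tilde g_a=g_a*\zeta$ and $\pi(a|\cdot)=\tilde g_a/\sum_b\tilde g_b$. The numerator and denominator have $N/2$-Lipschitz logarithms, so $\pi\in\mathcal P_N$.

Let $V$ be the smoothed value of $\pi$, extended by zero outside $\mathcal S$. Then $0\le V\le CT$, and on all of $\mathbb R^d$,
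$$V-\gamma\sum_a\pi(a|\cdot)\,V\circ f_a=\mathbf 1_{\mathcal S}\sum_a\pi(a|\cdot)\big(r_a-\lambda\log\pi(a|\cdot)\big).$$
Integrate against $\sum_b\tilde g_b$. The left side becomes $\int V\,\partial\tilde g\le J_\lambda(\pi)+3\beta\|V\|_\infty$. The flow $\tilde g$ has mass at most $\beta$ outside $\mathcal S$, so the right side is at least $\Phi_\lambda(\tilde g)-C\beta\ge\Phi_\lambda(g)-C\beta$. ∎

**Proof of Proposition 3.**

*Step 1: the stabilizer.* The open sets $f_a^{-1}(\operatorname{int}\mathcal K)$ cover $\mathcal K$. Let $\pi_0(a|\cdot)$ be a subordinate smooth partition of unity on $\mathcal K$. The operator
$$\mathcal L\phi=\sum_a(f_a)_\#\big(\pi_0(a|\cdot)\phi\big)$$
preserves mass, and maps smooth nonnegative functions supported in $\mathcal K$ to such functions.

Let $|\phi|_j$ be the integral of the operator norm of the $j$-th derivative of $\phi$. The Leibniz rule gives
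$$|\mathcal L\phi|_j\le\vartheta^j|\phi|_j+C\sum_{i<j}|\phi|_i .$$
For a small constant $\eta$, the norm $\|\phi\|_*=\sum_{j=0}^{d+1}\eta^j|\phi|_j$ therefore satisfies
$$\|\mathcal L^m\phi\|_*\le2^{-m}\|\phi\|_*+C_0\|\phi\|_{L^1},\tag{7}$$
where we take $C_0\ge\|\mu\|_*$.

Call such a function $\phi$ *regular* if $\|\phi\|_*\le2C_0\|\phi\|_{L^1}$. By the embedding $W^{d+1,1}\subset W^{1,\infty}$, its supremum and Lipschitz constant are then at most $C\|\phi\|_{L^1}$. Its maximum is at least $\|\phi\|_{L^1}/|\mathcal K|$. Hence $\phi\ge c\|\phi\|_{L^1}$ on some ball of a fixed radius centered in $\mathcal K$. This radius is our $r_0$.

*Step 2: rejection sampling.* Let $\delta=T^{-4/\sigma}$, and let $h_\delta$ be the convolution of $h$ with a smooth mollifier of radius $\delta$. Then $\|h-h_\delta\|_{L^1}\le T^{-3}$. With $m=\lceil C\log(1/\delta)\rceil$, define
$$\phi_0=\mu,\qquad\psi_j=\frac{\phi_j}{2(1+h_\delta)},\qquad\phi_{j+1}=\mathcal L^m(\phi_j-\psi_jh_\delta),\qquad b_j=\|\phi_j\|_{L^1}.$$

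Suppose that $\phi_j$ is regular. Then $\phi_j-\psi_jh_\delta$ has mass at least $b_j/2$ and $*$-norm at most $\delta^{-C}b_j$. By (7) and the choice of $m$, the function $\phi_{j+1}$ is regular. So every $\phi_j$ is regular, and
$$\|\psi_j\|_\infty\le Cb_j,\qquad\operatorname{Lip}(\psi_j)\le\delta^{-C}b_j .\tag{8}$$
Hypothesis 2 gives
$$b_j-b_{j+1}=\int\psi_jh_\delta\ge cb_j(\kappa-T^{-3}),$$
and hence $\sum_jb_j\le C/\kappa$.

Put $\alpha_j=\int\psi_jh$, which differs from $b_j-b_{j+1}$ by at most $Cb_jT^{-3}$. Using $\gamma^{jm}\ge1-jm/T$ and summing by parts,
$$\sum_j\gamma^{jm}\alpha_j\ge1-\frac{Cm}{\kappa T}.\tag{9}$$

*Step 3: the flow.* Give the trajectory that starts at $x(\omega)$ and follows $\omega$ the weight $\psi_j(x(\omega))\,Q(d\omega)$. Let $g^{(j)}$ be the resulting discounted state-action occupancy. It is supported in $\mathcal S$, and $\partial g^{(j)}=\psi_jh$. Define
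$$g_a=\sum_j\gamma^{jm}\Big(g_a^{(j)}+\sum_{i<m}\gamma^i\pi_0(a|\cdot)\,\mathcal L^i(\phi_j-\psi_jh_\delta)\Big).$$
The inner sums telescope under $\partial$, which leaves
$$\partial g=\mu+\sum_j\gamma^{jm}\psi_j(h-h_\delta).$$
Thus $\|\partial g-\mu\|_{L^1}\le CT^{-2}$.

Next we bound translates of $g$. Consider time $t$ in $g^{(j)}$. Condition on the word $w$ up to the end of the current block, and let $v$ be its suffix from time $t$. The state after $w$ has density $h$ under $Q$, independently of $w$. The weighted density at time $t$ is therefore
$$(f_v^{-1})_\#\big((\psi_j\circ f_w^{-1})\,h\big).$$
Translating it by $z$ amounts to translating the inner function by $M^{|v|}z$, where $|v|\le n$. The map $f_w^{-1}$ is a contraction, so (8) and hypothesis 1 apply. The stabilizer terms are bounded by (7). Summing over times and over $j$,
$$\sum_a\|g_a(\cdot+z)-g_a\|_{L^1}\le\frac{CT}{\kappa}\Big(T\big(\|M\|^n|z|\big)^\sigma+\delta^{-C}\|M\|^n|z|\Big).$$
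For $\log N=C(n+\sigma^{-1}\log T)$, the $\zeta$-average of this bound is at most $T^{-2}$. Lemma 7 and superadditivity now give a policy $\pi\in\mathcal P_N$ with
$$J_\lambda(\pi)\ge\sum_j\gamma^{jm}\Phi_\lambda(g^{(j)})-C .\tag{10}$$

*Step 4: the return.* In case (a), every trajectory earns at least $n\bar r\sum_{i\ge1}\gamma^{in}\ge\bar r(T-n)$. Hence $\Phi_0(g^{(j)})\ge\alpha_j\bar r(T-n)$, and (9) and (10) give the claim.

In case (b), the weighted density of $(s_t,a_t)$ is $\psi_{j,t}(s)\,h(s)\,\pi_h(a|s)$. Here $\psi_{j,t}=\mathbb E[\psi_j\circ f_w^{-1}]\le Cb_j$, with $w\sim p_\lambda^{\otimes t}$. Summing (3) with discount gives
$$\Phi_\lambda(g^{(j)})=\alpha_jF(\lambda)T+\lambda\int\Big(\psi_j-(1-\gamma)\sum_{t\ge0}\gamma^t\psi_{j,t+1}\Big)h\log h .$$
The last term is at least $-Cb_j\int h|\log h|$. Again (9) and (10) give the claim. ∎

## C Proof Details of the Theoretical Analysis

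We use two observations repeatedly.

First, suppose that $X_k(u)\ge0$ and $\sum_k\mathbb E_uX_k/y_k<\infty$. Then for almost every $u$, we have $X_k\le C(u)y_k$ for all $k$. Gaussian and Lebesgue measure have the same null sets.

Second, choose $t_0$ with $\vartheta^{t_0}\operatorname{diam}\mathcal S\le r_0$. Each $y\in\mathcal K$ has a word $v$ of length $t_0$ with $f_v(y)\in\mathcal K$. Consequently,
$$\omega\text{ begins with }v\quad\Longrightarrow\quad|x(\omega)-y|\le r_0 .\tag{11}$$

### C.1 Attainable Returns

**Lemma 8.** *Let $\lambda>\lambda_c$. For almost every $u$, some $\pi\in\mathcal P_N$ with $N\le T^C$ has $J_\lambda(\pi)\ge F(\lambda)T-C\log T$.*

*Proof.* Let the letters be independent with law $p_\lambda$. The walk $S_t=\sum_{i<t}\log(Lp_\lambda(a_i))$ has bounded steps and drift $-2\eta$, for some $\eta>0$. Put
$$G_k=\{S_t\le-\eta t\text{ for all }t\ge k\}.$$
Hoeffding's inequality gives $\Pr(G_k^c)\le Ce^{-ck}$.

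Let $Q$ be the law restricted to $G_k$, and let $h_k$ be its image under $x$. Then $Q_t^{\max}L^t$ is at most $L^k$ for $t<k$, and at most $e^{-\eta t}$ for $t\ge k$. For a small constant $\sigma_0$, Proposition 1 and the first observation give $\|h_k\|_{\sigma_0}\le Ce^{Ck}$ for all $k$.

The law of $x(\omega)$ is the total variation limit of the $h_k$, so it has a density $h$. By (4),
$$\|h(\cdot+z)-h\|_{L^1}\le\inf_kC\big(e^{-ck}+e^{Ck}|z|^{\sigma_0}\big)\le C|z|^\sigma$$
for some constant $\sigma>0$. Since $|\{h>y\}|\le1/y$, we also have
$$\int_{h>y}h\le\inf_kC\big(e^{-ck}+e^{Ck}y^{-1/2}\big)\le Cy^{-c}.$$
Hence $\int h|\log h|<\infty$.

By (11), $\int_Bh/(1+h)>0$ for every ball $B$ in hypothesis 2. The integral is continuous in the center of $B$, so compactness gives a constant $\kappa>0$. Apply Proposition 3(b). ∎

From now on, $p=p_{\lambda_c}$ and $S_t=\sum_{i<t}\log(Lp(a_i))$. For independent letters of law $p$, this walk is centered by (2). Its steps are bounded and not constant.

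**Lemma 9.** *For almost every $u$ there is an $n_0$ such that the following holds. For every power of two $n\in[n_0,T^{1/5}]$, some $\pi\in\mathcal P_N$ with $\log N\le Cn\log T$ has*
$$J_0(\pi)\ge F_cT-\frac{CT\log T}{n}.$$

*Proof.* By the Berry–Esseen theorem, $\Pr(-3\log n\le S_n\le-2\log n)\ge n^{-1/2}$ for large $n$. Rotating such a word cyclically, so that it starts just after a maximum of the walk, makes all partial sums nonpositive. Rotation preserves the probability of a word. Therefore the event
$$G=\Big\{\max_{t\le n}S_t\le0,\ \ -3\log n\le S_n\le-2\log n\Big\}$$
has probability at least $n^{-3/2}$.

Let a block consist of $t_0$ uniform letters, followed by $n$ letters drawn from $p^{\otimes n}$ conditioned on $G$. Then $Q_t^{\max}L^t\le n^{3/2}$ within the first block. Each completed block contributes a further factor of at most $n^{3/2}n^{-2}=n^{-1/2}$. For large $n\ge t_0$, Proposition 1 with $\sigma=1/n$ gives
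$$\mathbb E_u\|h\|_{1/n}^2\le C\sum_{i\ge0}2n\cdot n^{3/2}\,n^{-i/2}\|M\|^{4(i+1)}\le Cn^{5/2}.$$
So for almost every $u$, we have $\|h\|_{1/n}^2\le Cn^3$ along powers of two. There are only countably many values of $t_0$, so one null set serves them all.

Hypothesis 1 follows from (4). By (11) and the Cauchy–Schwarz inequality,
$$A^{-2t_0}\le\Big(\int_Bh\Big)^2\le\int_B\frac h{1+h}\cdot\int h(1+h).$$
Thus hypothesis 2 holds with $\kappa=c/n^3$.

By (1), every block has average reward at least $F_c-C\log n/n$. Proposition 3(a) gives
$$J_0(\pi)\ge F_cT-\frac{CT\log n}{n}-Cn^4\log T .$$
Finally, $n^4\le T/n$. ∎

### C.2 Lower Bounds

**Lemma 10.** *For almost every $u$ there is an $\varepsilon_0>0$ such that the following holds. Suppose that $T^{-1/2}\le\varepsilon\le\varepsilon_0$ and $J_{\lambda_c}(\pi)\ge(F_c-\varepsilon)T$. Then:*

*(a) $D(\rho^\pi)\ge c\,\varepsilon^{-1/2}$;*

*(b) if $\pi\in\mathcal P_N$ with $N\ge3$, then $\log N\ge c/\varepsilon$.*

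*Proof.* Write $\rho=\rho^\pi$ and $\mathcal E=\mathcal E_{\lambda_c}(\pi)$. Proposition 2 implies
$$T_\pi\ge(1-C\varepsilon)T,\qquad\mathcal E\le C\varepsilon .\tag{12}$$

*Step 1: the occupancy is nearly self-affine.* By (5), $\mathrm{TV}(\rho,\rho')\le1/T_\pi$. Build a Markov chain as follows. Start with $y_1\sim\rho'$. Given $y_j$, draw a letter $e_j\sim q(\cdot|y_j)$ and set $x_j=f_{e_j}^{-1}(y_j)$. Then draw $y_{j+1}$ given $x_j$ from a maximal coupling of $\rho$ and $\rho'$.

Every $x_j$ has law $\rho$, every $y_j$ has law $\rho'$, and $\Pr(y_{j+1}\ne x_j)\le1/T_\pi$. The chain rule and convexity of KL give
$$\mathrm{KL}\big(\mathrm{law}(y_1,e_1,\dots,e_n)\,\big\|\,\rho'\otimes p^{\otimes n}\big)\le n\mathcal E .$$
Let $\Xi$ be the law of $f_w^{-1}(y)$, where $w\sim p^{\otimes n}$ and $y\sim\rho'$ are independent. Take $n=\lfloor c_0/\varepsilon\rfloor$ for a small constant $c_0$. By Pinsker's inequality and (12),
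$$\mathrm{TV}(\rho,\Xi)\le\sqrt{n\mathcal E/2}+n/T_\pi\le0.05 .\tag{13}$$

*Step 2: it charges a very small set.* Let $\mathcal S'$ be a centered ball containing $\mathcal S$ and every $f_a(\mathcal S)$. By the central limit theorem, $\Pr(S_n\ge c_1\sqrt n)\ge0.4$ for a constant $c_1>0$, provided that $\varepsilon_0$ is small. Let $E$ be the union of the sets $f_w^{-1}(\mathcal S')$ over the words $w$ with $S_n\ge c_1\sqrt n$.

Each of these sets has volume $|\mathcal S'|L^{-n}=|\mathcal S'|\,p^{\otimes n}(w)\,e^{-S_n}$. Together with (13), this gives
$$|E|\le|\mathcal S'|e^{-c_1\sqrt n},\qquad\rho(E)\ge0.35 .\tag{14}$$
By data processing, $D(\rho)\ge0.35\log(|\mathcal S|/|E|)-\log2$. This proves (a).

*Step 3: a Lipschitz policy has a regular occupancy.* Let $\pi\in\mathcal P_N$, so that $\sum_a|\nabla\pi(a|\cdot)|\le N$. Let $\bar\rho_t$ be the density of $s_t$ when the dynamics are continued outside $\mathcal S$. Then
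$$\|\nabla\bar\rho_{t+1}\|_{L^1}\le\vartheta\big(\|\nabla\bar\rho_t\|_{L^1}+N\big),$$
so $\|\nabla\bar\rho_t\|_{L^1}\le CN$ for all $t$.

The function $\sum_t\gamma^t\bar\rho_t/T_\pi$ equals $\rho$ on $\mathcal S$. By (12), it has mass at most $C\varepsilon$ elsewhere. Let $\chi$ be a smooth mollifier of radius $\delta=c/N$. For small $c$ and $\varepsilon_0$,
$$\mathrm{TV}(\rho,\rho*\chi)\le0.05 .\tag{15}$$

*Step 4: at resolution $\delta$, it is too spread out to charge $E$.* By Kolmogorov's inequality, there is a constant $c_2$ such that
$$\Pr\Big(\max_{t\le k}S_t\le c_2\sqrt k\Big)\ge0.95\qquad\text{for all }k\ge1 .$$
Draw $k$ letters from $p^{\otimes k}$ conditioned on this event, and all later letters uniformly. Let $h_k$ be the resulting law of $x(\omega)$. Here
$$Q_t^{\max}L^t\le2e^{c_2\sqrt k}(L/A)^{(t-k)_+}.$$
Proposition 1 gives $\mathbb E_u\|h_k\|_{L^2}^2\le Cke^{c_2\sqrt k}$. Hence for almost every $u$,
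$$\|h_k\|_{L^2}\le Ce^{c_2\sqrt k}\qquad\text{for all }k .$$

Take $k=\lceil C\log N\rceil$. If $n\le k$, then (b) holds. Otherwise, couple samples from $\Xi$ and $h_k$ so that their first $k$ letters agree with probability at least $0.95$. When the letters agree, the two points are within $\vartheta^k\operatorname{diam}\mathcal S'$ of each other. By the choice of $k$,
$$\mathrm{TV}(\Xi*\chi,\,h_k*\chi)\le0.05+C\vartheta^k/\delta\le0.1 .$$
With (13) and (15), this gives $\mathrm{TV}(\rho,h_k*\chi)\le0.2$. Now (14) yields
$$0.15\le\int_Eh_k*\chi\le\|h_k\|_{L^2}|E|^{1/2}\le C\exp\big(c_2\sqrt k-\tfrac12c_1\sqrt n\big).$$
Therefore $n\le Ck$, which proves (b). ∎

### C.3 Proofs of the Theorems

For $\lambda>\lambda_c$, Proposition 2 and Lemma 8 give
$$J_\lambda^*=F(\lambda)T+O(\log T).\tag{16}$$
For $\lambda\le\lambda_c$, use Lemma 9 with $n\asymp T^{1/5}$, monotonicity in $\lambda$, and Proposition 2 at $\lambda_c$:
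$$F_cT-CT^{4/5}\log T\le J_0^*\le J_\lambda^*\le J_{\lambda_c}^*\le F_cT+C\log T .\tag{17}$$

**Proof of Theorem 4.** Both bias statements follow from (16) and (17). For the last inequality, let $\theta=\lambda/\lambda_c$. The return is affine in the temperature, so $J_\lambda(\pi)=(1-\theta)J_0(\pi)+\theta J_{\lambda_c}(\pi)$. Hence
$$(1-\theta)\big(J_0^*-J_0(\pi)\big)=(1-\theta)J_0^*+\theta J_{\lambda_c}(\pi)-J_\lambda(\pi)\le J^*_{\lambda_c}-J_\lambda(\pi).$$
Apply (17). ∎

**Proof of Theorem 5.** For $\lambda>\lambda_c$, combine Lemma 8 with (16). Now let $\lambda\le\lambda_c$.

For the upper bound, use Lemma 9 with $n\asymp\log N/\log T$, together with $J_\lambda\ge J_0$ and (17). If this $n$ is below $n_0$, the bound follows from $J_\lambda^*\le CT$.

For the lower bound, apply Lemma 10(b) with $\varepsilon=c'/\log N$, for a small constant $c'$. It shows that every $\pi\in\mathcal P_N$ satisfies
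$$J_\lambda(\pi)\le J_{\lambda_c}(\pi)<F_cT-\frac{c'T}{\log N}.$$
Compare this with (17). The error term there is negligible, because $T/\log N\ge T^{5/6}$. ∎

**Proof of Theorem 6.** Let $\lambda>\lambda_c$ and $\pi=\pi_\lambda^*$. Since $J_\lambda(\pi)\le CT_\pi$, equation (16) gives $T_\pi\ge cT$. Proposition 2 and (16) then give $D(\rho^\pi)\le C\log T$.

Let $\lambda\le\lambda_c$ and $J_\lambda(\pi)\ge J_\lambda^*-\varepsilon T$, with $\varepsilon\ge T^{-1/6}$. By (17), $J_{\lambda_c}(\pi)\ge(F_c-2\varepsilon)T$. Lemma 10(a) completes the proof. ∎
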